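# Global Convergence of Block-Randomized Stochastic Gradient Descent for Tensor Ring Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor ring (TR) decompositions are usually computed by local search from a random start, although the fitting problem can have spurious local minima. We prove that block-randomized stochastic gradient descent, with a constant step size and a small Gaussian initialization, converges linearly to an exact decomposition at the true TR-rank. The result holds with high probability for every order $N\ge3$, provided the target has sufficiently large modes and incoherent, nearly orthogonal cores. Gaussian cores are included. The number of iterations is independent of the mode sizes, even with one fiber per iteration. The sampling noise is essential: for mode size $I$, full gradient descent from the same start needs at least $I^{(N-2)/2}$ iterations. Our constants are exponential in a power of the rank, and they become polynomial when one sweep of scaled steps is inserted.

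**Keywords** Tensor ring decomposition · Stochastic gradient descent · Random initialization · Global convergence · Diffusion approximation

**Mathematics Subject Classification** 15A69 · 68W20 · 90C26

## 1 Introduction

Tensor networks replace a high-order array by a few small cores, and are a standard tool for multi-way data. The simplest network with a loop is the tensor ring (TR) decomposition [20], which writes an $I_1\times\cdots\times I_N$ tensor as
$$\operatorname{TR}(G)(i_1,\dots,i_N)=\operatorname{Tr}\big(G_1(i_1)\cdots G_N(i_N)\big),\qquad G_n(i)\in\mathbb R^{R\times R}.$$
The matrices $G_n(i)$ are the slices of the $n$-th core, and $R$ is the TR-rank. Fitting a tensor $\mathcal X$ means solving
$$\min_G\ \|\operatorname{TR}(G)-\mathcal X\|_F.\tag{1.1}$$
The classical method is alternating least squares (ALS) [20]. Its sampled version [16] has guarantees for each least-squares subproblem.

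Following work on CP decomposition [8], Yu, Li and Zhou [19] proposed a lighter method, TR-BRSGD, together with a scaled variant. Each iteration updates one random core from a few random fibers. Assuming bounded iterates and diminishing steps, they showed that the expected squared gradient has lower limit zero. Their first experiment suggests much more, since it fits Gaussian rings at the true rank with a constant step and a random start.

Such behavior is hard to prove. The set of tensors of bounded TR-rank need not be closed [14]. Chen, Li and Lu [6] constructed spurious local minima of (1.1), and proved that randomly initialized ALS succeeds when the rank is inflated from $R$ to $R^{N-1}$. The landscape results of [9] concern trees, and the geometry developed in [10] does not give global convergence. Provable TR algorithms exist, but they use sum-of-squares relaxations [5] or simultaneous diagonalization [4]. To our knowledge, no gradient or alternating method has been shown to solve (1.1) from a random start at the true rank.

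In this paper, we prove such a result for the unmodified TR-BRSGD (Theorem 3.1). For Gaussian rings of fixed order and rank, it reaches accuracy $\varepsilon$ after reading $O(\log(1/\varepsilon))$ fibers, uniformly over all sufficiently large mode sizes. Full gradient descent needs polynomially many iterations in the mode size (Theorem 3.2). One sweep of the scaled method makes all our bounds polynomial in $R$ (Theorem 3.3).

The mechanism is specific to fiber sampling. A random start has almost no overlap with the target, which usually makes stochastic gradient descent slow [3]. Here every sampled fiber lies in the column space of a true core, so the noise creates the overlap. The overlap follows a matrix diffusion that blows up along a rank-one direction. By rotational symmetry, this direction represents the true cores up to *invertible* matrices on the bonds. An entropy argument then shows that the remaining dynamics makes these matrices cancel.

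Several tools come from elsewhere. Early alignment under gradient flow was studied in [12, 13, 15], and our conservation law is the balancedness of [7]. The entropy is suggested by the mirror-descent view of quadratic parametrizations [2]. Comparing a chain with a diffusion by Girsanov's theorem is familiar from Langevin algorithms [17], and the opening of spectral gaps by Gaussian noise is studied in [1].

Section 2 fixes the notation and recalls the algorithms. Section 3 states the results and the lemmas leading to them, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2 Preliminaries

Throughout, $N\ge3$, $D=R^2$, and mode indices are cyclic. We write $|\cdot|$ for the Frobenius norm, also of tuples, and $\|\cdot\|$ for the spectral norm. A core is identified with the matrix $G_n\in\mathbb R^{I_n\times D}$ whose $i$-th row is $\operatorname{vec}G_n(i)$. The target is $\mathcal X=\operatorname{TR}(W)$, and the error after $t$ iterations is
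$$\mathrm{RSE}_t=|\operatorname{TR}(G^t)-\mathcal X|/|\mathcal X|.$$

**Definition 2.1 (Subchain Row).** For a mode $n$ and a multi-index $j=(i_k)_{k\ne n}$, put
$$a_j=\operatorname{vec}\big[(G_{n+1}(i_{n+1})\cdots G_{n-1}(i_{n-1}))^\top\big].$$
Define $a_j^*$ in the same way from $W$. The corresponding mode-$n$ fiber of $\mathcal X$ is $x_j=W_na_j^*$.

**Definition 2.2 (Regular Target).** The target is $(\delta,\Lambda)$-**regular** if, for every $n$,
$$\|W_n^\top W_n/I_n-\mathbf I\|\le\delta,\qquad 1/I_n\le\delta,\qquad \frac1{I_n}\sum_i|W_n(i)|^4\le\Lambda.$$

By Markov's inequality, independent standard Gaussian cores are regular with probability at least $1-p$ whenever
$$\Lambda\ge 6NR^4/p,\qquad \min_nI_n\ge 4NR^4/(p\delta^2).\tag{2.1}$$

**Definition 2.3 (Cyclic Matrix).** Let $\mathcal E$ be the space of $ND\times ND$ matrices $C$ whose only nonzero blocks are $M_n\in\mathbb R^{D\times D}$, in positions $(n,n+1)$. Put
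$$\Phi(C)=\operatorname{Tr}(M_1\cdots M_N),\qquad F(C)=\nabla\Phi(C)=(C^\top)^{N-1}.$$
A **rank-one cycle** is a matrix $U\in\mathcal E$ with blocks $u_nu_{n+1}^\top$, where the $u_n\in\mathbb R^D$ are unit vectors. We also read $u_n$ as an $R\times R$ matrix, and write $s(U)$ for the least singular value among these $N$ matrices.

The function $\Phi$ is multilinear, hence harmonic. Moreover, $\langle C,F(C)\rangle=N\Phi(C)$ and $F(U)=U$.

Next, we recall the method of [19] with uniform sampling.

> **Algorithm 1** TR-BRSGD with step $\alpha$, batch size $b$ and initial scale $\sigma$
>
> 1. Set $G_n=\sigma Z_n$, where the $Z_n$ have independent standard Gaussian entries.
> 2. Draw a uniform mode $n$ and $b$ independent uniform multi-indices $j$.
> 3. Set $G_n\leftarrow G_n-\frac\alpha b\sum_j(G_na_j-x_j)a_j^\top$ and return to step 2.

An iteration costs $O(b(I_nR^2+NR^3))$ operations. Full gradient descent (TR-GD) replaces the batch average by the average over all fibers, and updates all cores. The scaled update of [19], with unit step and the same batch for gradient and Hessian, is
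$$G_n\leftarrow\Big(\sum_jx_ja_j^\top\Big)\Big(\sum_ja_ja_j^\top\Big)^{-1}.\tag{2.2}$$

From now on the target is $(\delta,\Lambda)$-regular, with $\delta\le1/2$ and $\Lambda\ge\max\{2,R,b\}$. The letter $c$ and the symbol $O(\cdot)$ denote constants depending only on $N$, which may change between occurrences. We write $x\lesssim y$ for $x\le\Lambda^cy$. Exponents in smallness assumptions are chosen after those hidden in $\lesssim$.

An event is **likely** if, for any prescribed $k$, enlarging these exponents makes its failure probability at most $\Lambda^{-k}$. Thus $\mathbb E|x|\lesssim y$ implies that $|x|\lesssim y$ is likely, and boundedly many likely events are jointly likely. We use standard stochastic calculus [18] and Gaussian hypercontractivity [11]: a polynomial $\phi$ of degree $k$ in Gaussian variables satisfies $\|\phi\|_{L^4}\le3^{k/2}\|\phi\|_{L^2}$.

## 3 Main Results

### 3.1 Reduction to coefficients

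For $A\in\mathbb R^{D\times D}$ and $g\in\mathbb R^{R\times R}$, let $A[g]_{x'y'}=\sum_{x,y}g_{xy}A_{(x,y),(x',y')}$. Given $A_1,\dots,A_N$, let $C\in\mathcal E$ have the rearranged blocks
$$(M_n)_{(x,x'),(y,y')}=(A_n)_{(x,y),(x',y')}.$$
Put $h=\alpha/N$. The first lemma removes the mode sizes from the problem.

**Lemma 3.1 (Coefficient Chain).** *The iterates satisfy $G_n=W_nA_n+Z_nB_n$, where $A_n^0=0$, $B_n^0=\sigma\mathbf I$, and*
$$A_n\leftarrow A_n+\frac\alpha b\sum_j(a_j^*-A_na_j)a_j^\top,\qquad B_n\leftarrow B_n-\frac\alpha b\sum_jB_na_ja_j^\top.\tag{3.1}$$
*Except with probability $\lesssim\delta T^2$, the first $T$ values of $\Theta=(A,B)$ agree with those of an **ideal chain**. In that chain, the sampled slices of $W_k$ and $Z_k$ are replaced by fresh independent matrices $g_k$ and $z_k$. Here $z_k$ is standard Gaussian, $\operatorname{vec}g_k$ has second-moment matrix $\mathbf I$, and $\mathbb E|g_k|^4\lesssim1$.*

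*If $r=|C|+|B|\le1$, the increments of the ideal chain satisfy, conditionally on the past,*
$$|\mathbb E\Delta C-hF(C)|\lesssim hr^{2N-2}|C|,\quad \mathbb E|\Delta C|^2\lesssim h^2r^{2N-2},\quad \mathbb E|\Delta B|\lesssim hr^{2N-2}|B|.\tag{3.2}$$
*Finally, with $\Sigma_n=[W_n\ Z_n]^\top[W_n\ Z_n]/I_n$, it is likely that*
$$\|\Sigma_n-\mathbf I\|\lesssim\sqrt\delta,\qquad \frac1{I_n}\sum_i|Z_n(i)|^4\lesssim1\qquad\text{for all }n.\tag{3.3}$$

### 3.2 Escape from the initialization

The ideal chain starts at $C=0$, where the drift of $C$ vanishes. After rescaling, its early motion is described by
$$dY=F(Y)\,dt+d\beta,\qquad Y_0=0,\tag{3.4}$$
where $\beta$ is a standard Brownian motion in $\mathcal E$.

**Lemma 3.2 (Rank-One Blow-Up).** *Let $0<w\le\Lambda^{-c}$. It is likely that there are a time $t\lesssim1$, a number $\ell\ge1/w$ and a rank-one cycle $U$ such that*
$$\sup_{t'\le t}|Y_{t'}|\le w^{-c},\qquad |Y_t-\ell U|\le w\ell,\qquad s(U)\gtrsim1.$$

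The next lemma transfers this to the algorithm and follows it up to a scale $\rho$ that does not depend on $\alpha$ or $\sigma$.

**Lemma 3.3 (Alignment).** *Suppose that*
$$0<\rho\le\Lambda^{-c},\qquad 0<\sigma\le\alpha\le\rho^c,\qquad\delta\le\sigma^{4N}.\tag{3.5}$$
*Then the following is likely. The norm $|C|$ exceeds $2\rho$ within $\sigma^{2-2N}$ iterations. Up to and including the first such iteration, $|B|\lesssim\sigma$. At each of these iterations with $|C|\ge\rho/2$, there are $\ell\in[\rho/c,c\rho]$ and a rank-one cycle $U$ with*
$$|C-\ell U|+|B|\lesssim\rho^{N+1},\qquad s(U)\gtrsim1.\tag{3.6}$$

*Remark 3.1.* The equality $C=\ell U$ means $A_n[g]=\ell\,u_n^\top g\,u_{n+1}$. So the algorithm has identified the bond structure while its fitted tensor is still almost zero.

### 3.3 Convergence of TR-BRSGD

For invertible $q_1,\dots,q_N$, let $\Theta^q$ be given by $A_n[g]=q_n^{-1}gq_{n+1}$ and $B=0$. These coefficients represent $\mathcal X$ exactly. We call $\Theta^q$ a $\kappa$-**solution** if all $\|q_n^{\pm1}\|\le\kappa$. In the next two lemmas, (3.5) holds and $Z$ is fixed and satisfies (3.3).

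**Lemma 3.4 (Growth).** *There is $\kappa\lesssim1$ with the following property. Fix $k$, and let $\rho\le\exp(-\Lambda^c)$, where $c$ may also depend on $k$. From a state satisfying (3.6), TR-BRSGD is likely to come within $\Lambda^{-k}$ of a $\kappa$-solution in at most $\alpha^{-2}$ iterations.*

**Lemma 3.5 (Local Convergence).** *Let $\kappa\ge\Lambda$ and $\alpha\le\kappa^{-c}$. If TR-BRSGD starts within $\kappa^{-c}$ of a $\kappa$-solution, it is likely that the cores converge and that $\mathrm{RSE}_t\le\exp(-\alpha\kappa^{-c}t)$ for all $t$.*

Combining the lemmas gives the main result.

**Theorem 3.1.** *For every $N\ge3$ there is $c$ with the following property. Let $\Lambda\ge\max\{2,R,b\}$ and $0<\sigma\le\alpha\le\exp(-\Lambda^c)$, and let the target be $(\sigma^{4N},\Lambda)$-regular. With probability at least $1-1/\Lambda$, the cores of Algorithm 1 converge to an exact TR decomposition of $\mathcal X$, and*
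$$\mathrm{RSE}_t\le\exp\big(-\alpha\Lambda^{-c}(t-\sigma^{-2N})\big)\qquad\text{for all }t\ge\sigma^{-2N}.\tag{3.7}$$

By (2.1), the theorem applies to Gaussian targets.

**Corollary 3.1.** *Fix $N\ge3$, $R$ and $p\in(0,1)$. There are $\alpha,I_0,K>0$, depending only on these, such that the following holds for standard Gaussian target cores with $\min_nI_n\ge I_0$. With probability at least $1-p$, Algorithm 1 with $b=1$ and $\sigma=\alpha$ satisfies $\mathrm{RSE}_t\le\varepsilon$ for all $\varepsilon\in(0,1)$ and all $t\ge K\log(2/\varepsilon)$.*

For fixed $N,R,p$, the total cost is therefore $O(\log(2/\varepsilon)\sum_nI_n)$, which is within a logarithmic factor of the size of the output. Without sampling, the iteration count is no longer dimension-free.

**Theorem 3.2.** *Let $\sigma\le\Lambda^{-c}$ and $I=\min_nI_n$. With probability at least $1-1/\Lambda$, TR-GD started at $G_n=\sigma Z_n$, with any step sizes in $[0,1]$, has $\mathrm{RSE}_t\ge1/2$ for all $t\le I^{(N-2)/2}$.*

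### 3.4 Polynomial bounds with one scaled sweep

Lemma 3.4 contains the only exponential loss. The scaled update avoids it.

> **Algorithm 2** TR-BRSGD with one scaled sweep and threshold $\rho$
>
> 1. Run Algorithm 1 until $\sum_n|G_n|^2/I_n\ge\rho^2$.
> 2. Divide all cores by $\rho$. For $n=1,\dots,N$, apply (2.2) with $\lceil\rho^{-2}\rceil$ fresh uniform fibers.
> 3. Resume the iterations of Algorithm 1.

**Theorem 3.3.** *Under (3.5), the conclusions of Theorem 3.1 hold for Algorithm 2.*

For Gaussian targets of fixed order and $b=1$, the parameters can thus be chosen so that mode sizes $(R/p)^c$ suffice, and only $(R/p)^c\log(2/\varepsilon)$ fibers are read, for any failure probability $p\le1/2$.

## 4 Concluding Remarks

We have shown that TR-BRSGD solves the TR fitting problem from a random start at the true rank, in a number of iterations independent of the mode sizes. Boundedness of the iterates follows from the proof and is not assumed.

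The constants are far from practical and do not cover the sizes used in the experiments of [19]. The analysis needs nearly orthogonal cores and a small initial scale. We have not proved polynomial dependence on $R$ for Algorithm 1 itself. That would follow from a polynomial stability bound along the positive flow in Section A.4. Ill-conditioned cores and mode sizes comparable to $R^2$ also remain open.

## Appendix A Proofs for lemmas and theorems

### A.1 Proof of Lemma 3.1

Substituting $x_j=W_na_j^*$ in the update gives (3.1).

For the coupling, draw all modes and indices in advance. Attach a fresh standard Gaussian matrix $z_k$ to every drawn index $i_k$, and let $Z_k(i)$ be the matrix attached to the first occurrence of $i$ in mode $k$. Then $Z$ is standard Gaussian and independent of the indices.

At each draw, set $g_k=W_k(i_k)$ with probability $1-2\delta$. Otherwise, let $\operatorname{vec}g_k$ be centered Gaussian with covariance
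$$\big(\mathbf I-(1-2\delta)W_k^\top W_k/I_k\big)/(2\delta).$$
This matrix lies between $0$ and $2\mathbf I$, so $g_k$ has the stated moments. The two chains agree until an index repeats or the Gaussian alternative is used. Within $T$ iterations, this has probability $\lesssim\delta T^2$.

In the ideal chain, the sampled slices are $S_k=A_k[g_k]+B_k[z_k]$, and $\mathbb E(g_k\otimes S_k)=M_k$. The rearrangement of $a^*a^\top$ is
$$\big[(g_{n+1}\otimes S_{n+1})\cdots(g_{n-1}\otimes S_{n-1})\big]^\top.\tag{A.1}$$
Its mean is the $n$-th block of $F(C)$. Now (3.2) follows from independence, the fourth-moment bounds, and
$$|a^*|\le\prod_{k\ne n}|g_k|,\qquad |a|\le r^{N-1}\prod_{k\ne n}(|g_k|+|z_k|).$$

Finally, $W_n^\top Z_n/I_n$ and $Z_n^\top Z_n/I_n-\mathbf I$ have mean squared norm $\lesssim1/I_n$. Markov's inequality gives (3.3). ∎

### A.2 Proof of Lemma 3.2

Let $\mu_1\ge\mu_2\ge\cdots$ denote eigenvalues. Put $\operatorname{sym}C=(C+C^\top)/2$ and $\operatorname{gap}C=(\mu_1-\mu_2)(\operatorname{sym}C)$. Call $C\in\mathcal E$ **$\epsilon$-aligned** if
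$$\|C\|\le1,\qquad\|[C,C^\top]\|\le\epsilon,\qquad\|C^N-\Pi\|\le\epsilon\ \text{ for some symmetric }\Pi\succeq0.$$
We repeatedly use that reordering a word of length $k$ in $C$ and $C^\top$ changes it by at most $k^2\|[C,C^\top]\|\,\|C\|^{k-2}$.

**Lemma A.1.** *Let $C$ be $\epsilon$-aligned, with $\epsilon\le1/c$.*

1. *$\|\Pi-(CC^\top)^{N/2}\|\le c\sqrt\epsilon$.*
2. *If $\|C\|=1$, then $\mu_1(\operatorname{sym}C)\ge1-c\sqrt\epsilon$.*
3. *If also $\operatorname{gap}C\ge\gamma$ with $\gamma\le1/2$, there are a rank-one cycle $U$ and $C'\in\mathcal E$ with $UC'=C'U=0$, $\|C-U-C'\|\le c\epsilon^{1/4}$ and $\|C'\|\le1-\gamma+c\epsilon^{1/8}$.*

*Proof.* Reordering gives $\|\Pi^2-(CC^\top)^N\|\le c\epsilon$. The inequality $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for $P,Q\succeq0$ proves part 1.

For part 2, assume $\|M_1\|=1$, and let $u_1$ be a top left singular vector of $M_1$. By part 1, $u_1^\top M_1\cdots M_Nu_1\ge1-c\sqrt\epsilon$. For $n\ge2$, let $u_n$ be the normalization of $M_n\cdots M_Nu_1$. All blocks are contractions, so
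$$u_n^\top M_nu_{n+1}\ge1-c\sqrt\epsilon\qquad\text{for all }n.$$
Testing $C$ on $(u_1,\dots,u_N)/\sqrt N$ proves part 2.

The same inequalities give $|M_nu_{n+1}-u_n|+|M_n^\top u_n-u_{n+1}|\le c\epsilon^{1/4}$. Let $U$ be the cycle of these vectors, $P=\operatorname{diag}(u_nu_n^\top)$ and $C'=(\mathbf I-P)C(\mathbf I-P)$. Then $\|C-U-C'\|\le c\epsilon^{1/4}$, and compression shows that $C'$ is $c\epsilon^{1/4}$-aligned. If $\|C'\|<1/2$, we are done. Otherwise, apply part 2 to $C'/\|C'\|$. Since $\operatorname{sym}U$ has eigenvalue $1$ on the range of $P$,
$$1-\gamma\ge\mu_2(\operatorname{sym}C)\ge\|C'\|-c\epsilon^{1/8}.\qquad∎$$

**Lemma A.2.** *Let $k\ge2$, let $H$ be a symmetric $k\times k$ matrix, and let $\Gamma$ be a standard Gaussian vector in the Euclidean space of such matrices. Then $\mathbb E[1/\operatorname{gap}(H+\Gamma)]\le k$.*

*Proof.* The function $\mu_1$ is convex and 1-Lipschitz, so its distributional Laplacian is a nonnegative measure. On the open set of full measure where $\mu_1$ is simple, this Laplacian equals $\sum_{j\ge2}(\mu_1-\mu_j)^{-1}$. Gaussian integration by parts bounds the desired expectation by $\mathbb E\langle\nabla\mu_1(H+\Gamma),\Gamma\rangle\le\mathbb E|\Gamma|\le k$. ∎

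We now prove Lemma 3.2. Let $\tau(L)$ be the first time at which $\|Y\|=L$, and set
$$\epsilon=w^{40N},\qquad L_0=\epsilon^{-N},\qquad\nu=L_0^{-N/2},\qquad\lambda_1=(w/\nu)^{1/(N-2)}.$$

**Step 1: there is $T\lesssim1$ such that, for each $L$, it is likely that $\tau(L)\le T$.**

Put $d=\dim\mathcal E$ and $K=\Lambda^c\ge2(d+N^2)$. Let $\tau_0$ be the first time at which $\Phi(Y)=K$. Harmonicity gives $\int_0^TF(\beta)\cdot d\beta=\Phi(\beta_T)$. Hence Girsanov's theorem yields
$$\mathbb P(\tau_0\wedge\tau(L)>T)\le e^K\,\mathbb E\exp\Big(-\frac12\int_0^T|F(\beta_t)|^2dt\Big).\tag{A.2}$$

Let $\phi=(M_2\cdots M_N)_{11}$, which is a coordinate of $F$. It is multilinear and contains a monomial of degree $N-1$ with coefficient one. So for every $x$, the variable $J=\int_0^1\phi(x+\beta_t)^2dt$ has mean at least $\int_0^1t^{N-1}dt=1/N$. Hypercontractivity gives $\|J\|_{L^2}\le3^{N-1}\mathbb EJ$, and the Paley–Zygmund inequality gives $\mathbb P(J\ge1/(2N))\ge1/c$. By the Markov property, (A.2) is at most $e^K(1-1/c)^{\lfloor T\rfloor}$.

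Thus $\tau_0\wedge\tau(L)\lesssim1$ is likely. The generator $\mathcal L$ of (3.4) satisfies $\mathcal L|Y|^2=d+2N\Phi$, so $|Y|^2\lesssim1$ at that time is also likely.

Since $\mathcal Le^{-2\Phi}=0$, the probability that $\Phi$ later falls from $K$ to $K/2$ is at most $e^{-K}$. While $\Phi\ge K/2$, the inequality $|Y||F|\ge N\Phi$ gives
$$\mathcal L\frac{|Y|^2}\Phi=2N+\frac{d-2N}\Phi-\Big(1-\frac1\Phi\Big)\frac{|Y|^2|F|^2}{\Phi^2}\le2N-N^2+1\le-1.$$
So the expected further time until $\tau(L)$ or such a fall is at most $|Y_{\tau_0}|^2/K$. This proves the claim.

**Step 2: for each $L\ge L_0$, it is likely that $Y_t/L$ is $\epsilon$-aligned for all $t\le\tau(L)$.**

Stop at $\tau(L)\wedge T$. The commutator $[Y,Y^\top]$ is a martingale, because $F(Y)$ commutes with $Y^\top$ and the two Itô corrections cancel. Doob's inequality makes $q:=\sup_t\|[Y,Y^\top]\|\lesssim L$ likely. Also $\mathbb E\int|F|^2dt=\mathbb E\Phi\le DL^N$.

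Reordering $(YY^\top)^{N-1}$ and applying Young's inequality gives $\|Y\|^{2N-2}\le2|F|^2+cq^{N-1}$. It is therefore likely that $\int\|Y\|^{2N-2}dt\lesssim L^N$. By Hölder's inequality,
$$\int\|Y\|^{2N-4}dt\lesssim L^{N-1-1/(N-1)}.$$

The entries of $Y^N$ are multilinear, so they have no Itô correction. The drift of $Y^N$ is
$$\sum_{j=0}^{N-1}Y^j(Y^\top)^{N-1}Y^{N-1-j}=N(YY^\top)^{N-1}+O(q\|Y\|^{2N-4}),$$
and its martingale part is likely $\lesssim L^{N-1}$ throughout. Hence $Y^N$ stays within $\Lambda^cL^{N-1/(N-1)}$ of a positive semidefinite matrix. Since $\Lambda^cL^{-1/(N-1)}\le\epsilon$, the claim follows. We use it for $L=L_0$ and $L=2L_0\lambda_1$.

**Step 3: the noiseless trajectory.**

Condition on the past at $\tau(L_0)$, and put $C(t)=Y_{\tau(L_0)+tL_0^{2-N}}/L_0$. Then $dC=F(C)dt+\nu\,d\beta$ for a new Brownian motion $\beta$. Let $\bar C$ solve $\dot{\bar C}=F(\bar C)$ with $\bar C(0)=C(0)$. Define
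$$\lambda(t)=\exp\int_0^t\|\bar C\|^{N-2},\qquad\hat C=\bar C/\lambda,\qquad r=\|\hat C\|,\qquad S=\hat C\hat C^\top.$$
With a prime denoting differentiation in $\log\lambda$,
$$\hat C'=r^{2-N}F(\hat C)-\hat C.\tag{A.3}$$
In particular, $r\le1$. We work while $r\ge1/2$ and $\lambda\le\lambda_1$, so that $\log\lambda\le c\log(1/w)$.

The commutator of $\bar C$ is conserved, so $\|[\hat C,\hat C^\top]\|\le\epsilon$. Starting from the matrix $\Pi$ in the alignment of $C(0)$, solve
$$\Pi'=N(r^{2-N}S^{N-1}-\Pi).$$
Then $\Pi\succeq0$, and $\hat C^N$ satisfies the same equation up to $O(\epsilon)$. Hence $\|\hat C^N-\Pi\|\le c\epsilon$, and Lemma A.1 gives $\|\Pi-S^{N/2}\|\le c\sqrt\epsilon$.

Since $r^{2-N}S^{N-1}\preceq S^{N/2}$, we have $\Pi'\preceq c\sqrt\epsilon\,\mathbf I$. For a top unit eigenvector $v$ of $\Pi$, Jensen's inequality gives $v^\top S^{N-1}v\ge r^{2N-2}-c\sqrt\epsilon$. Thus $\|\Pi\|'\ge-c\sqrt\epsilon$, while $\|\Pi\|=r^N+O(\sqrt\epsilon)$. It follows that $\lambda$ reaches $\lambda_1$ at a time $t_1\le c$, and that for all $t\le t_1$ and all unit $v$,
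$$r\ge1-w^2,\qquad v^\top\hat C(t)^Nv\ge v^\top\hat C(t_1)^Nv-w^2.\tag{A.4}$$

Let $H=\operatorname{sym}\hat C(t_1)$. Lemma A.1 gives $\mu_1(H)\ge1-w$. Let the columns of $V$ be an orthonormal basis of eigenvectors of $H$ for the eigenvalues at least $1-\sqrt w$.

For a unit vector $v$ in the range of $V$, we have $|\hat C(t_1)v-v|\le cw^{1/4}$. By (A.4),
$$\langle\hat Cv,F(\hat C)v\rangle=v^\top\hat C^Nv\ge1-cw^{1/4}\qquad(t\le t_1).$$
Both vectors on the left have norm at most one, so (A.3) gives $|\hat C'v|\le cw^{1/8}$. Integrating backwards gives $|\hat Cv-v|\le cw^{1/8}\log(1/w)$. Since $|\hat C^\top v-v|^2\le2|\hat Cv-v|$, we conclude that
$$\|\hat CV-V\|+\|\hat C^\top V-V\|\le w^{1/20}\qquad(t\le t_1).\tag{A.5}$$

**Step 4: the noise opens a gap.**

On all $ND\times ND$ matrices, the derivative of $F$ at $\bar C$ is
$$\mathcal JK=\sum_{j=0}^{N-2}(\bar C^\top)^jK^\top(\bar C^\top)^{N-2-j}.$$
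It is self-adjoint, preserves $\mathcal E$, and has norm at most $(N-1)\|\bar C\|^{N-2}$. Its propagator therefore satisfies $\|\mathcal U(t,t')\|\le(\lambda(t)/\lambda(t'))^{N-1}$.

Put $\Xi(t)=\nu\int_0^t\mathcal U(t,t')d\beta_{t'}$ and $\beta_*=\sup_{t\le t_1}|\beta_t|$. The bound $\beta_*\lesssim1$ is likely, and integration by parts gives $|\Xi|\le\nu\beta_*\lambda^{N-1}$. While $|C-\bar C|\le2\nu\beta_*\lambda^{N-1}$, the Taylor remainder of $F$ is at most $c\lambda^{N-3}|C-\bar C|^2$. Duhamel's formula then gives
$$|C-\bar C-\Xi|\le c\nu^2\beta_*^2\lambda^{N-1}\int_0^t\lambda^{2N-4}\le c\nu^2\beta_*^2\lambda^{2N-3}.$$
Since $\nu\lambda^{N-2}\le w$, the assumed bound persists until $t_1$. With $\Gamma=\operatorname{sym}\Xi(t_1)/\lambda_1$, we obtain
$$\|\Gamma\|\lesssim w,\qquad\|\operatorname{sym}C(t_1)/\lambda_1-H-\Gamma\|\lesssim w^2.\tag{A.6}$$

We next bound the covariance of $V^\top\Gamma V$ from below. Let $K=VK_0V^\top$ with $K_0$ symmetric. By (A.5),
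$$\big|\mathcal JK-(N-1)\|\bar C\|^{N-2}K\big|\le cw^{1/20}\lambda^{N-2}|K|.$$
The normalized propagator is a contraction. Integrating its adjoint equation gives
$$\big|(\lambda(t)/\lambda_1)^{N-1}\mathcal U(t_1,t)^*K-K\big|\le cw^{1/20}\log(1/w)|K|.$$

By (A.5), the blocks of a unit vector $v$ in the range of $V$ satisfy $|v_n|\le|v_{n+1}|+w^{1/20}$ cyclically. So every row block of $V$ has least singular value at least $1/(2\sqrt N)$. The orthogonal projection $P_{\mathcal E}$ therefore satisfies $|P_{\mathcal E}K|\ge|K|/(4N)$. As $\lambda\le2$ on a time interval of length at least $1/c$,
$$\operatorname{Var}\langle\Gamma,K\rangle=\frac{\nu^2}{\lambda_1^2}\int_0^{t_1}|P_{\mathcal E}\mathcal U(t_1,t)^*K|^2dt\ge\frac{w^2|K|^2}c.$$

Thus the Gaussian matrix $V^\top\Gamma V$ has, in law, an independent standard Gaussian summand scaled by $w/c$. Put $H_1=V^\top(H+\Gamma)V$. By Lemma A.2, $\operatorname{gap}H_1\gtrsim w$ is likely. (If $H_1$ has size one, set $\mu_2(H_1)=-\infty$.)

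We have $\mu_1(H+\Gamma)\ge\mu_1(H_1)\ge1-w-\|\Gamma\|$. Young's inequality on the off-diagonal blocks gives
$$\mu_2(H+\Gamma)\le\max\Big\{\mu_2(H_1)+\frac{2\|\Gamma\|^2}{\sqrt w},\ 1-\frac{\sqrt w}2+\|\Gamma\|\Big\}.$$
Together with (A.6), this shows that $C_1=C(t_1)/\|C(t_1)\|$ has gap at least $2w^2$. Moreover, $\|C\|<2\lambda_1$ up to $t_1$ and $\|C(t_1)\|\ge\lambda_1/2$. By Step 2, $C_1$ is $c\epsilon$-aligned.

**Step 5: the gap is amplified.**

By Lemma A.1, $C_1$ is within $c\epsilon^{1/4}$ in spectral norm of $U+C'$, where $\|C'\|\le1-w^2$. Rescale again so that the diffusion starts at $C_1$. Its noise level is then at most $\nu\le\epsilon$.

The noiseless solution from $U+C'$ splits as $\ell(t)U+C'(t)$, with
$$\dot\ell=\ell^{N-1},\qquad\|C'(t)\|^{2-N}\ge w^2+\ell(t)^{2-N}.$$
Hence $\|C'(t)\|\le\min\{\ell(t),w^{-2}\}$. Run until $\ell=w^{-4}$, which takes time at most one. Within distance $\ell/c$ of this solution, $F$ has Lipschitz constant at most $N\ell^{N-2}$. By Gronwall's inequality, the deviation of the diffusion is likely $\lesssim\epsilon^{1/4}\ell^N\le w^{6N}$. At the final time, its distance from $\ell U$ is therefore at most $w\ell$. Undoing the rescalings proves all assertions except the one on $s(U)$.

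**Step 6: the bond matrices are invertible.**

Stop $Y$ when it first satisfies $|Y-\ell U|\le w\ell$ for some $\ell\ge1/w$ and some rank-one cycle $U$. The law of $Y$, this stopping rule and the preceding time and norm bounds are invariant under conjugation by block-diagonal orthogonal matrices. Conditionally on these bounds, the top left singular direction of each block is thus uniform in $\mathbb R^D$. It is within $cw$ of $\pm u_n$.

A standard Gaussian $R\times R$ matrix has least singular value at most $x$ with probability at most $R^{3/2}x$. Indeed, in that case some row lies within $\sqrt R\,x$ of the span of the others. After normalization, it follows that $s(U)\gtrsim1$ is likely. ∎

### A.3 Proof of Lemma 3.3

We prove the statement for the ideal chain. Lemma 3.1 transfers it, because $\delta\sigma^{4-4N}\le\sigma^4$. Define
$$\vartheta^N=\alpha\sigma^{2N-2}R^{2N-4}/b,\qquad\eta=h\vartheta^{N-2}.$$
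Since $\sigma\le\alpha$,
$$\sigma^2\lesssim\vartheta\lesssim\sigma\alpha^{2/3},\qquad\sigma^{2N-2}\vartheta^{2-N}\lesssim\sigma^2,\qquad\sigma^{2N-3}\lesssim\eta\le\alpha.\tag{A.7}$$

**Step 1: comparison with the diffusion.**

Apply Lemma 3.2 with $w=\rho^N$. Let $T\lesssim1$ and $L\le\rho^{-c}$ be its time and norm bounds. Let $\tilde F$ be $F$ composed with the projection onto the ball of radius $L+2$. Both its size and its Lipschitz constant are at most $\rho^{-c}$.

Put $y=C/\vartheta$. For each iteration, let $\xi\in\mathcal E$ have as its only nonzero block, in the sampled mode,
$$\sqrt{N/b}\;R^{2-N}\sum_j\big[(g_{n+1}\cdots g_{n-1})\otimes(z_{n+1}\cdots z_{n-1})\big]^\top.$$
Each of the two products has second-moment matrix $R^{N-2}\mathbf I$. Hence the $\xi$ are independent, centered and of identity covariance, with $\mathbb E|\xi|^4\lesssim1$.

While $|y|\le L+2$ and $|B-B^0|\le\sigma\sqrt\alpha$, we have $|S_k/\sigma-z_k|\le\rho^{-c}\sqrt\alpha\,(|g_k|+|z_k|)$. So (A.1), (3.2) and (A.7) give
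$$\Delta y=\eta\tilde F(y)+\sqrt\eta\,\xi+e,\qquad|\mathbb Ee|+\mathbb E|e|^2\le\rho^{-c}\eta\alpha,$$
with conditional expectations. After either restriction fails, continue this recursion with $e=0$. Over $O(T/\eta)$ steps, the partial sums of $e$ are likely at most $\rho^{-c}\sqrt\alpha$. The expected movement of $B$ up to the failure is $\lesssim\sigma^3$, so the restriction on $B$ is unlikely to cause it.

Divide the iterations into groups of size $m=\lceil\alpha^{1/20}/\eta\rceil$. The normalized sum of $m$ copies of $\xi$ is within Wasserstein-1 distance $\lesssim m^{-1/6}$ of a standard Gaussian. To see this, smooth a 1-Lipschitz test function at scale $x$. Lindeberg replacement gives an error $\lesssim x+x^{-2}m^{-1/2}$, and we take $x=m^{-1/6}$.

Couple each group in this way, independently, with a Brownian path of duration $m\eta$. Concatenate these paths into $\beta$. This is a Brownian motion for the filtration generated by its own past and the data of completed groups. With $k(t)=m\lfloor t/(m\eta)\rfloor$, define
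$$\tilde Y_t=\int_0^t\tilde F(y_{k(t')})\,dt'+\beta_t.$$

The total expected coupling error is $\lesssim(m\eta)^{-1/2}m^{-1/6}\lesssim\alpha^{2/15}$. By fourth moments and Doob's inequality, both noises likely oscillate by at most $(m\eta)^{1/8}$ within every group. Consequently, it is likely that
$$|\tilde Y_t-y_k|\le\alpha^{1/200}\quad\text{for all }t\le T\text{ and }k(t)\le k\le k(t)+m.$$

If $|\tilde Y_t-y_{k(t)}|$ ever exceeds $\alpha^{1/200}$, switch the drift to $\tilde F(\tilde Y_t)$ from then on. The resulting drift is adapted and always differs from $\tilde F(\tilde Y_t)$ by at most $\rho^{-c}\alpha^{1/200}$. By Girsanov's theorem and Pinsker's inequality, the resulting law is within total variation $\rho^{-c}\alpha^{1/200}$ of the diffusion with drift $\tilde F$.

Lemma 3.2 now shows that the chain likely reaches, within $O(T/\eta)$ iterations, a state with
$$|C-\ell_0U_0|\le2w\ell_0,\qquad\ell_0\ge\vartheta/w,\qquad s(U_0)\gtrsim1.$$
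Until then, $|C|\le\rho^{-c}\vartheta<\rho/2$ and $|B-B^0|\le\sigma\sqrt\alpha$. We restart at the first such state.

**Step 2: contraction towards rank-one cycles.**

Decompose a perturbation of the $n$-th block of $U$ orthogonally as
$$e_nu_nu_{n+1}^\top+x_nu_{n+1}^\top+u_ny_n^\top+E_n.$$
The derivative $\mathcal J$ of $F$ at $U$ acts by
$$(e_n,x_n,y_n,E_n)\mapsto\Big(\sum_{k\ne n}e_k,\ y_{n-1},\ x_{n+1},\ 0\Big).$$
Its positive eigenspaces are given by equal $e_n$ and by $y_n=x_{n+1}$. Together they form the tangent space of the cone $\{\ell U\}$.

Let $\Psi$ be the flow of $F$ for time $t_*=(1-2^{2-N})/(N-2)$. Then $\Psi(U)=2U$ and $D\Psi(U)=2^{\mathcal J}$, which does not expand normal directions. For $\theta=|E|\le1/c$, there are therefore $\ell'$ and $U'$ with
$$|\Psi(U+E)-\ell'U'|\le\theta+c\theta^2,\qquad|\ell'-2|+\max_n|u_n'-u_n|\le c\theta.\tag{A.8}$$

Suppose epoch $j$ starts with $\theta_j=|C/\ell_j-U_j|\le1/c$ and $\ell_j\le2\rho$. Let it last $\lceil t_*\ell_j^{2-N}/h\rceil$ iterations. Let $\zeta_j$ be the largest deviation of $C/\ell_j$ from the flow of $F$ during the epoch, including the rounding of the final time. Stop if this deviation exceeds one or if $|B-B^0|>\sigma$.

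By (3.2), the accumulated variance of $C/\ell_j$ is $\lesssim\alpha(\ell_j+\sigma)^{2N-2}\ell_j^{-N}$, and its accumulated bias is $\lesssim(\ell_j+\sigma)^{2N-2}\ell_j^{2-N}$. The discretization error is $O(h\ell_j^{N-2})$. Doob's and Gronwall's inequalities, with (A.7), give the conditional bound
$$\mathbb E\zeta_j\lesssim\vartheta/\ell_j+\ell_j^N+\sqrt{\alpha\ell_j}.$$
The same bound holds for the movement of $B/\sigma$ during the epoch.

By (A.8), we can choose $\ell_{j+1}/\ell_j\in[3/2,3]$ and $U_{j+1}$ such that $\theta_{j+1}\le\frac23\theta_j+\zeta_j$. The scales grow geometrically, so the displayed bounds sum to $\lesssim\rho^N$. It is therefore likely that $\sum_j(\zeta_j+\theta_j)\lesssim\rho^N$ and that no stopping condition occurs before $\ell_j>2\rho$.

The vectors $u_n$ move by $\lesssim\rho^N$ in total, so $s(U_j)\gtrsim1$. Within epoch $j$, the matrix $C$ is within $c\ell_j(\theta_j+\zeta_j)$ of $\ell U_j$ for some $\ell\in[\ell_j,3\ell_j]$. This proves (3.6). The total number of iterations is $\lesssim1/\eta$, hence at most $\sigma^{2-2N}$. ∎

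### A.4 Proof of Lemma 3.4

For independent standard Gaussian $g_n,z_n$, let
$$\bar f(\Theta)=\tfrac12\mathbb E\Big(\operatorname{Tr}\prod_n(A_n[g_n]+B_n[z_n])-\operatorname{Tr}\prod_ng_n\Big)^2.$$
Then $-\nabla\bar f=F(C)+F_1(\Theta)$, where $F_1$ is homogeneous of degree $2N-1$. The mean increment in (3.1) is multilinear in the $\Sigma_k$. So for $|\Theta|\lesssim1$, (3.3) gives
$$|\mathbb E\Delta\Theta+h\nabla\bar f|\lesssim h\sqrt\delta,\qquad\mathbb E|\Delta\Theta|^2\lesssim h^2.\tag{A.9}$$
We compare the algorithm with the gradient flow $\bar\Theta$ of $\bar f$ started at $C=\ell U$, $B=0$.

**The flow is diagonal.** For orthogonal $O_n,O_n'$, the map
$$A_n[g]\mapsto O_n'^\top A_n[O_ngO_{n+1}^\top]O'_{n+1}$$
is an isometry that preserves $\bar f$ on the invariant set $B=0$. Taking singular value decompositions, we may assume that every $u_n$ is positive diagonal. The flow then keeps the form $A_n[g]_{xy}=\pi_n(x,y)g_{xy}$, because $\mathbb Ea^*a^\top$ and $\mathbb Eaa^\top$ are diagonal at such points.

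For $\mathbf x\in[R]^N$, put $\omega(\mathbf x)=\prod_n\pi_n(x_n,x_{n+1})$. Then
$$\bar f=\tfrac12\sum_{\mathbf x}(\omega-1)^2,\qquad\frac d{dt}\pi_n(x,y)^2=2\sum_{\mathbf x:\,x_n=x,\ x_{n+1}=y}\omega(1-\omega).\tag{A.10}$$

**The initial segment.** Continue $\ell$ by $\dot\ell=\ell^{N-1}$. For $\ell\le\Lambda^{-c}$, the field $\nabla\bar f$ has Lipschitz constant at most $N\ell^{N-2}$ within distance $\ell/c$ of $\ell U$. The distance $e=|\bar\Theta-\ell U|$ therefore satisfies $de/d\ell\le Ne/\ell+\Lambda^c\ell^N$, so $e\lesssim\ell^{N+1}$. Stop at $\ell=\rho_0=\Lambda^{-c}$. Since $s(U)\gtrsim1$, a sufficiently small $\rho_0$ gives $\Lambda^{-c}\le\pi_n(x,y)\le1$ at that time.

**The remaining segment.** Consider the entropy
$$\mathcal H=\sum_{n,x,y}\big(\pi_n^2\log\pi_n^2-\pi_n^2+1\big)\ \ge\ \sum_{n,x,y}(\pi_n-1)^2.$$
It starts at most $ND$. By (A.10),
$$\dot{\mathcal H}=-4\sum_{\mathbf x}\omega(\omega-1)\log\omega\le-4\sum_{\mathbf x}\min\{\omega,1\}(\omega-1)^2.$$
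Thus all weights stay at most $K=1+\sqrt{ND}$. A weight below $K^{1-N}$ cannot decrease, since every $\omega$ containing it is at most one. Hence all weights stay $\gtrsim1$, uniformly in time. As $\bar f$ decreases, the entropy inequality gives $\bar f\lesssim1/t$ after further time $t$.

Suppose now that $|\log\omega|\le\epsilon$ everywhere, and let $l_n=\log\pi_n$. Since $N\ge3$, only $l_n$ depends on both $x_n$ and $x_{n+1}$. Mixed and single differences of $\log\omega$ about $(1,\dots,1)$ give
$$l_n(x,y)=\log q_{n+1}(y)-\log q_n(x)+O(\epsilon),$$
where
$$\log q_n(x)=\sum_{k\le n}l_k(1,1)-l_n(x,1)\qquad(1\le n\le N).$$
The diagonal matrices $q_n$ define a $\kappa$-solution, with $\kappa\lesssim1$ independent of $\epsilon$. So for the prescribed $k$, the flow comes within $\Lambda^{-k}/2$ of a $\kappa$-solution after further time $\Lambda^c$.

**Tracking.** The total flow time is at most $\rho^{-c}$, which corresponds to at most $\alpha^{-2}$ iterations. By (3.6), (A.9) and Doob's inequality, the initial error, bias, discretization error and martingale are likely to total
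$$\lesssim\rho^{N+1}+\rho^{-c}\sqrt\alpha\lesssim\rho^{N+1}.$$
On the initial segment, the Gronwall factor is $O((\ell/\rho)^N)$. The deviation is therefore $\lesssim\rho\ell^N$, and it stays in the region where the Lipschitz bound holds. On the remaining segment, both the time and the Lipschitz constant in a unit tube are at most $\Lambda^c$. The deviation is thus at most $\rho\exp(\Lambda^c)$, which is at most $\Lambda^{-k}/2$ by the choice of $\rho$. ∎

### A.5 Proof of Lemma 3.5

In this proof, $\lesssim$ hides powers of $\kappa$. Let $\psi(\Theta)$ be the coefficient tensor of the form $\operatorname{Tr}\prod_n(A_n[g_n]+B_n[z_n])$. Let $\Theta^*$ be the solution with all $q_n=\mathbf I$, and put $\psi^*=\psi(\Theta^*)$. The normalized loss is
$$f=\frac{|\operatorname{TR}(G)-\mathcal X|^2}{2\prod_nI_n}=\tfrac12\Big\langle\psi-\psi^*,\Big(\bigotimes_n\Sigma_n\Big)(\psi-\psi^*)\Big\rangle.$$
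It is comparable to $|\psi-\psi^*|^2$ within a factor $c$, and $\mathrm{RSE}^2\le cf$.

We first prove an error bound. Write a perturbation of $A_n$ at $\Theta^*$ as
$$g\mapsto e_ng+x_ng+gy_n+E_n[g],$$
where $x_n,y_n$ are traceless and $E_n$ is orthogonal to all maps of the first three types. The tensor $\psi^*$ is a product of one identity matrix per bond. The derivative of $\psi$ consists of the following terms:

- the multiple $(\sum_ne_n)\psi^*$;
- the insertion of $y_{n-1}+x_n$ on bond $n$;
- the insertion of $E_n$, which is traceless on both bonds $n$ and $n+1$;
- the terms containing one $B_n$.

These terms are mutually orthogonal because $N\ge3$, and each has norm at least that of the inserted quantity. So the kernel consists exactly of the gauge directions $g\mapsto-v_ng+gv_{n+1}$, and the derivative is bounded below by $\kappa^{-c}$ on its orthogonal complement.

Let $d=|\Theta-\Theta^*|\le\kappa^{-c}$. A change of gauge by matrices $\mathbf I+v_n$, with $|v|\lesssim d$, removes the kernel component to first order. It leaves $\psi$ unchanged and reduces the distance to $\lesssim\sqrt f+d^2$. Repeating this halves the distance until it is $\lesssim\sqrt f$, and the accumulated gauge stays close to the identity. A general $\kappa$-solution reduces to $\Theta^*$ by a gauge of condition number $\lesssim1$.

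Hence every $\Theta$ in a ball of radius $r_0=\kappa^{-c}$ around the given solution satisfies $|\Theta-\Theta^q|\lesssim\sqrt f$ for some $q$. Expanding $\psi$ gives
$$\langle\nabla f,\Theta-\Theta^q\rangle=2f+O(\kappa^cf^{3/2})\ge f,$$
so $|\nabla f|^2\gtrsim f$. Every sampled update vanishes at $\Theta^q$, so the fourth-moment bounds give $\mathbb E|\Delta\Theta|^2\lesssim\alpha^2f$.

The mean increment of the $n$-th block is $-h\Sigma_n^{-1}\nabla_nf$. Only one block changes, and $f$ is quadratic in that block. Thus, inside the ball,
$$\mathbb Ef(\Theta+\Delta\Theta)\le f-\tfrac h2|\nabla f|^2+\kappa^c\alpha^2f\le(1-2\gamma)f,\qquad\gamma=\alpha\kappa^{-c}.$$
The expected path length up to the exit from the ball is therefore
$$\lesssim\alpha\sqrt{f(\Theta^0)}\sum_t(1-\gamma)^t\lesssim\sqrt{f(\Theta^0)}.$$
If the initial distance is a sufficiently high power of $1/\kappa$, this length is likely below $r_0/2$. In that case the iterates never exit, and they converge. The maximal inequality for the stopped supermartingale $(1-2\gamma)^{-t}f(\Theta^t)$ gives the error bound for all $t$ at once. ∎

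### A.6 Proof of Theorem 3.1

Take $\kappa$ from Lemma 3.4, enlarged to at least $\Lambda$. Choose $k$ so that $\Lambda^{-k}$ is below the radius in Lemma 3.5, and then take $\rho=\exp(-\Lambda^c)$ as required by Lemma 3.4. If the constant in the theorem is large enough, (3.5) holds.

By Lemmas 3.1 and 3.3, it is likely that (3.3) holds and that (3.6) holds at the first iteration with $|C|\ge\rho/2$. Given $Z$ and the past, later samples are independent and uniform. We may therefore apply Lemma 3.4 and then Lemma 3.5. The last stage begins by iteration $\sigma^{2-2N}+\alpha^{-2}\le\sigma^{-2N}$, which proves (3.7). ∎

### A.7 Proof of Theorem 3.2

Put $k=\max_n|W_n^\top G_n|/I_n$ and $\gamma=\max_n|G_n|/\sqrt{I_n}$. Initially, it is likely that $k\le k_*:=\Lambda^c\sigma/\sqrt I$ and $\gamma\lesssim\sigma$.

Averaging (A.1) over all fibers gives $|\mathbb E_ja_j^*a_j^\top|\le k^{N-1}$. Also $\|\mathbb E_ja_ja_j^\top\|\le\gamma^{2N-2}$. With step size $\alpha_t\in[0,1]$, the update is
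$$G_n\leftarrow G_n(\mathbf I-\alpha_t\mathbb E_ja_ja_j^\top)+\alpha_tW_n\mathbb E_ja_j^*a_j^\top.$$
While $\gamma\le1$, the matrix in parentheses is a contraction. So each of $k$ and $\gamma$ increases by at most $2k^{N-1}$ per iteration.

During the first $2^{-N}k_*^{2-N}\ge I^{(N-2)/2}$ iterations, both therefore increase by at most $k_*$, and $\gamma\lesssim\sigma$. Finally, $|\operatorname{TR}(G)|^2\le\gamma^{2N}\prod_nI_n$, whereas $|\mathcal X|^2\ge(R/2)^N\prod_nI_n$. Hence $\mathrm{RSE}_t\ge1/2$. ∎

### A.8 Proof of Theorem 3.3

By (3.3) and Lemma 3.3, it is likely that the switch occurs within $\sigma^{2-2N}$ iterations, at a state satisfying (3.6). After division by $\rho$, this state is within $\Lambda^c\rho^N$ of a point with $B=0$ and
$$A_k[g]=l_k\,g\,r_k,\qquad l_k=(\ell/\rho)u_k^\top,\qquad r_k=u_{k+1}.$$
The bond matrices $p_k=r_{k-1}l_k$ are positive definite. All these matrices and their inverses have norm $\lesssim1$.

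First consider (2.2) at such a point, with exact expectations and $\Sigma_k=\mathbf I$. Let
$$\tilde P=g_{n+1}p_{n+2}g_{n+2}\cdots p_{n-1}g_{n-1}.$$
Its second-moment matrix is $\prod_{k\ne n,n+1}|p_k|^2\,\mathbf I$. Its cross-moment matrix with $g_{n+1}\cdots g_{n-1}$ is $\prod_{k\ne n,n+1}\operatorname{Tr}(p_k)\,\mathbf I$. The least-squares update is therefore $B_n=0$ and
$$A_n[g]=\gamma\,r_{n-1}^{-1}\,g\,l_{n+1}^{-1},\qquad\gamma=\prod_{k\ne n,n+1}\frac{\operatorname{Tr}p_k}{|p_k|^2}.$$

This update preserves the form of the point. It sets $p_n=\gamma\mathbf I$ and $p_{n+1}=\mathbf I$, and leaves the other bond matrices unchanged. After the sweep, all bond matrices are scalar, and the last update makes their product one. The result is a $\kappa$-solution with $\kappa\lesssim1$. In each of the $N$ updates, the Gram matrix and its inverse have norm $\lesssim1$.

For the actual updates, condition on $Z$ and the past. By (3.3) and Chebyshev's inequality, the batch averages are likely within $\Lambda^c(\sqrt\delta+\rho)$ of their isotropic expectations. Each update thus turns an error $e$ into an error $\lesssim e+\rho$. After $N$ updates, the state is within $\Lambda^c\rho$ of the $\kappa$-solution.

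The bound on $\kappa$ does not depend on $\rho$. So Lemma 3.5 applies once the exponents in (3.5) are large enough, and (3.7) follows. ∎
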